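# Distributed Learning within a Constant Factor of Full Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with private likelihood models collect data and communicate over an undirected network that none of them knows. The usual guarantees for such agents take effect after a transient governed by a global quantity, such as the mixing time. We instead compare each agent with its own oracle, which knows the network, all the models, and every observation that could have reached that agent. For $M$ hypotheses, we give a protocol whose messages have polylogarithmically many bits per pair of hypotheses. On every graph, every agent reaches any error level $\sigma\le 1/(16M)$ in at most 19 times the time its oracle needs. We also obtain exact Bayesian posteriors on arbitrary parameter spaces when the agents share a model, and concentration bounds without a mixing term on compact sets. Finally, we show that with short messages the factor cannot be below $3/2$, and that on directed graphs it must grow polynomially with the number of agents.

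## 1 Introduction

In sensor networks and social networks, useful evidence is often spread thinly over many participants. Combining it is hard when messages are short and the topology is unknown. Reports must be merged before they are forwarded, and the recipient of two merged reports cannot tell how much data they have in common.

Non-Bayesian learning rules deal with this by averaging [1–4]. Nedić, Olshevsky and Uribe [5] derived geometric averaging from stochastic mirror descent and studied its concentration in Hellinger distance on compact hypothesis sets. Their bounds have a form typical of the area: after a transient determined by the network, all agents learn at a rate that does not depend on it. The transient scales with the inverse spectral gap, and acceleration makes its worst case nearly linear in the number $n$ of agents [4]. Later work proved asymptotic normality of the beliefs [6], and introduced a minimum rule that learns at the rate of the best single agent [7].

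These results leave open how much of the transient is necessary. The one obvious obstruction is that information crosses one edge per round. At a given time, an agent can therefore depend only on a certain set of observations, which we call its *light cone*. Message passing uses the whole light cone on trees, and polynomial gossip competes with local averaging on lattices [8]. Carpentiero et al. [9] study the limit performance of decentralized decisions, attained by schemes that keep track of the information flowing through the network. Scala et al. [10] compute a persistent, agent-dependent gap between geometric averaging and the centralized decision. For short messages on general graphs, the strongest tool we know is a sparse cover [11], which places every ball inside a cluster. With polylogarithmic overlap, it enlarges distances by a factor of order $\log n/\log\log n$, even before the time to build the cover is counted.

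Our main contribution is to replace these losses by a universal constant, for all agents and all times simultaneously, with no preprocessing. An agent does not need the data in its own neighborhood. It needs only equally informative data from somewhere nearby. We show that one of two dual random clusterings supplies such data, in a number of rounds proportional to the radius. We also prove lower bounds, valid for all protocols, showing that a constant loss is unavoidable and that two-way links are essential.

Several ingredients have precedents. The duality is that between bunches and clusters in the distance oracles of Thorup and Zwick [12]. Clustering by shifted distances appears in [13], and the related problem of minimum-size clustering is treated through ruling sets in [14]. Estimation from pairwise Hellinger tests is due to Le Cam and Birgé [15, 16]. To our knowledge, the gathering result (Lemma 2) and its consequences for learning are new.

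Section 2 defines the model and the oracle. Section 3 presents the gathering protocol. Section 4 applies it to common models and exponential families. Section 5 proves the main results for private models, first on finite and then on compact hypothesis sets. Section 6 gives the lower bounds, and Section 7 lists open problems.

***Notation.*** Superscripts on beliefs and observations index agents, and subscripts index time. Graph distance is $d(i,j)$, and $N_r(i)=\{j:d(i,j)\le r\}$ for integer $r$. For numbers $m_j$ we write $m(U)=\sum_{j\in U}m_j$. The Hellinger affinity and distance are $\rho(P,Q)=\int\sqrt{pq}$ and $h=\sqrt{1-\rho}$. Total variation distance is $\mathrm{TV}$, and $\Phi$ is the standard normal distribution function.

## 2 Problem Setup

There are $n$ agents, placed on a graph $\mathcal G=(V,E)$. In round $k\ge1$, agent $j$ observes $X^j_k\sim P^j_{\theta^*}$, where $\theta^*\in\Theta$ is unknown. Observations are independent across agents and rounds. The family $\{P^j_\theta\}$, with densities $p^j_\theta$, is known only to agent $j$. At the end of each round $k\ge0$, an agent may send a message to each neighbor, who reads it in round $k+1$.

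**Assumption 1.** The graph is fixed, connected and undirected. The agents know an integer $\nu\ge\max\{n,2\}$ and have distinct labels $\lambda_j\in\{0,1/\nu,\dots,1-1/\nu\}$. They can toss private coins.

The bound $\nu$ may be crude, since message lengths depend on it only through its logarithm. Labels drawn at random are distinct with probability at least $1-n^2/\nu$.

The **light cone** of agent $i$ in round $k$ is
$$\{X^j_t:\ 1\le t\le k-d(i,j)\}.$$
The **oracle** of agent $i$ knows these observations, the graph and all the families. No protocol can outperform it, whatever its message length.

For finite $\Theta$, the error of a belief $\mu^i_k$ is
$$e^i_k=\max_{\theta}\ \mathbb E_\theta\big[1-\mu^i_k(\theta)\big].$$
Let $\bar e^{\,i}_k$ be the infimum of this quantity over all beliefs that the oracle can form. The **learning time** $T^i(\sigma)$ is the first round from which $e^i_k$ stays at most $\sigma$. We define $\bar T^i(\sigma)$ in the same way from $\bar e^{\,i}_k$.

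**Example 1.** The rule of [5] is
$$\mu^i_{k+1}(\theta)\propto p^i_\theta(X^i_{k+1})\prod_j\mu^j_k(\theta)^{a_{ij}}$$
for a stochastic matrix $A$. Let $\mathcal G$ be a complete binary tree, let $\Theta=\{-1,1\}$ with uniform initial beliefs, and let $X^j_t\sim\mathcal N(\theta/\sqrt n,1)$. For fixed $\sigma$, every oracle learns in $O(\log n)$ rounds.

Under the rule, the log-odds of agent $i$ are proportional to $\sum_{t,j}[A^{k-t}]_{ij}X^j_t$. The weights sum to $k$, and one of them equals 1. The sign is therefore wrong with probability at least $\Phi(-k/\sqrt n)$. For every choice of $A$, reaching error $1/32$ takes at least $\sqrt n$ rounds.

## 3 Gathering Evidence by Two Dual Clusterings

In this section, each agent $j$ holds a private *mass* $m_j\in[0,\nu]$, which measures the information in one of its observations. We want some agent near $i$ to collect nearly as much mass as $N_r(i)$ contains, without counting anything twice.

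### 3.1 Forests from heights

Given heights $\eta:V\to\mathbb R\cup\{-\infty\}$ and a radius $R$, the agents run $R$ rounds of
$$\phi_0=\eta,\qquad \phi_{t+1}(v)=\max\Big\{\phi_t(v),\ \max_{u:(u,v)\in E}\phi_t(u)-1\Big\}.$$
This computes $\phi(v):=\phi_R(v)=\max_{c\in N_R(v)}\{\eta(c)-d(v,c)\}$.

If $\phi(v)=\eta(v)$, then $v$ is a root. Otherwise, its parent is a neighbor $u$ that caused its last increase, so that $\phi(u)\ge\phi(v)+1$. The parent pointers therefore form a forest.

We say that $c$ **captures** $v$ if $\eta(c)>-\infty$, $d(v,c)\le R$, and
$$\eta(c)-d(v,c)>\eta(c')-d(v,c')\qquad\text{for all }c'\ne c.$$

**Lemma 1.** *If $c$ captures $v$, then $c$ is a root and $v$ lies in its tree at depth $d(v,c)$.*

*Proof.* We use induction on $d(v,c)$. We have $\phi(v)=\eta(c)-d(v,c)$, which settles the case $v=c$.

If $v\neq c$, then $\phi(v)>\eta(v)$, so $v$ has a parent $u$. For every $c'\ne c$,
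$$\eta(c')-d(u,c')\le\eta(c')-d(v,c')+1<\phi(v)+1\le\phi(u).$$
Thus $\phi(u)$ is attained by $c$, and $c$ captures $u$. The inequality $\phi(u)\ge\phi(v)+1$ forces $d(u,c)=d(v,c)-1$. ∎

### 3.2 The two clusterings

Fix $\varepsilon\in(0,1)$. A **trial** with scale $s>0$ and radius $R$ starts from two independent random sets. Independently of the others, each agent $v$ joins $S_1$ with probability $1-e^{-m_v/s}$ and joins $S_2$ with probability $1-e^{-\varepsilon m_v/(8s)}$. The agents then build two forests of radius $R$, in $2R$ rounds altogether.

1. The first forest has heights $-\lambda_v$ on $S_1$ and $-\infty$ elsewhere. From the resulting $\phi$, each agent $u$ computes $\bar\kappa(u)=\min\{-\phi(u),\,R+1-1/\nu\}$.
2. The second forest has heights $\bar\kappa(v)$ on $S_2$ and $-\infty$ elsewhere.

In the first forest, agents join the nearest member of $S_1$. In the second, each member of $S_2$ claims all agents up to its own nearest member of $S_1$.

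To make this precise, let each agent $u$ order $V$ by the distinct numbers $\kappa_u(v)=d(u,v)+\lambda_v$. Balls centered at $u$ are initial segments of this order. Define
$$W(v)=\{u:\kappa_u(v)\le\bar\kappa(u)\}=\{u\in N_R(v):\text{ no }w\in S_1\text{ has }\kappa_u(w)<\kappa_u(v)\}.$$
The set $W(v)$ depends only on $S_1\setminus\{v\}$, and it shrinks as $S_1$ grows. It controls both forests.

* **(F1)** If $v\in S_1$, then $v$ captures every $u\in W(v)$ in the first forest. Indeed, $v$ is the unique minimizer of $\kappa_u$ on $S_1$.
* **(F2)** If $W(v)\cap S_2=\{c\}$, then $c$ captures $v$ in the second forest. Indeed, $d(c,v)\le R$, and every other $c'\in S_2$ satisfies $\bar\kappa(c')-d(c',v)<\lambda_v\le\bar\kappa(c)-d(c,v)$.

A heavy $W(v)$ thus helps the first forest, while a light $W(v)$ helps the second. This is why no assumption on the growth of the graph is needed.

**Lemma 2.** *Let $b=m(N_r(i))>0$, and consider a trial with $b\le s\le2b$ and $R\ge2r$. With probability at least $\varepsilon^2/120$, some agent in $N_{3r}(i)$ captures a set of mass at least $(1-\varepsilon)b$ in one of the two forests.*

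*Proof.* Call $v$ *popular* if $\mathbb P(m(W(v))\ge b)\ge\varepsilon/24$. Let $Q$ be the set of popular agents in $N_{3r}(i)$. This set is deterministic.

*Case 1: $m(Q)\ge\varepsilon b/2$.* Enumerate $Q$. For $v\in Q$, consider three events:

* $v\in S_1$;
* no earlier member of $Q$ is in $S_1$;
* $m(W(v))\ge b$.

The last two are decreasing functions of $S_1\setminus\{v\}$. They are jointly independent of the first. They are also positively correlated, by Harris's inequality for decreasing events under a product measure [17].

The intersections of the three events are disjoint for different $v$. One of these intersections therefore occurs with probability at least
$$\frac{\varepsilon}{24}\,\mathbb P(S_1\cap Q\ne\emptyset)\ge\frac\varepsilon{24}\big(1-e^{-\varepsilon/4}\big)\ge\frac{\varepsilon^2}{120}.$$
By (F1), the corresponding $v$ captures mass at least $b$.

*Case 2: $m(Q)<\varepsilon b/2$.* Enumerate $N_r(i)$, and let $E_c$ be the event that $c$ is its first member in $S_2$. These events are disjoint, and their total probability is at least $1-e^{-\varepsilon/16}$.

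Fix $c\in N_r(i)$. Let $O$ be the shortest initial segment of the order of $c$ with $m(O)\ge b$. Since $N_{2r}(c)\supseteq N_r(i)$, we have
$$O\subseteq N_{2r}(c)\subseteq N_{3r}(i)\cap N_R(c).$$
Hence $O'=O\setminus Q$ consists of unpopular agents, and $m(O')\ge(1-\varepsilon/2)b$.

Let $F_c$ be the event that no element of $O$, except possibly the last, is in $S_1$. The elements concerned have total mass below $s$, so $\mathbb P(F_c)\ge1/e$. The event $F_c$ is independent of $E_c$. On $F_c$ we have $c\in W(v)$ for every $v\in O$.

Take $v\in O'$. Since $v$ is unpopular,
$$\mathbb P\big(m(W(v))\ge b\mid E_c\cap F_c\big)\le e\varepsilon/24.$$
Now condition on $E_c$ and on any value of $S_1$ with $m(W(v))<b$. By a union bound, $W(v)\setminus\{c\}$ meets $S_2$ with probability at most $\varepsilon b/(8s)\le\varepsilon/8$. Thus (F2) gives
$$\mathbb P(c\text{ does not capture }v\mid E_c\cap F_c)\le\frac{e\varepsilon}{24}+\frac\varepsilon8\le\frac\varepsilon4 .$$
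By Markov's inequality, with conditional probability at least $1/2$, agent $c$ captures mass at least $(1-\varepsilon/2)m(O')\ge(1-\varepsilon)b$. Summing over $c$, the probability of success is at least $(1-e^{-\varepsilon/16})/(2e)\ge\varepsilon^2/120$. ∎

### 3.3 The protocol

Let $\ell_j(t)$ be a statistic of the first $t$ observations of agent $j$, which we wish to add across agents. The *packet* of agent $j$ in round $t$ is
$$\big(\lfloor\nu t m_j\rfloor/\nu,\ \ell_j(t)\big).$$
Its first entry is called the *counter*. Fix a failure probability $\beta\in(0,1)$. The following three tasks run in parallel.

**Building.** Starting in round 0, run $\lceil120\varepsilon^{-2}\log(\nu^2/\beta)\rceil$ independent trials for each pair of powers of two $s\in[\varepsilon/(4\nu),2\nu^2]$ and $R\in[2,4\nu]$. Also build one forest with heights $\nu^2\lambda_v$ and radius $\nu$. In this last forest, the agent with the largest label captures everyone.

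**Adding.** In a forest of radius $R$, in every round from $2R$ on, each agent adds its current packet to the subtotals just received from its children. It sends the new subtotal to its parent, if it has one.

**Spreading.** Each agent keeps one *record* $(I^i_k,L^i_k)$, initially zero, and sends it to all its neighbors. The new record is the one with the largest counter among the old record, the agent's current subtotals and the records just received. Ties are broken by a fixed rule that ignores second entries.

**Theorem 1.** *Let Assumption 1 hold. Each message consists of $O(\varepsilon^{-2}\log^3(\nu/(\varepsilon\beta)))$ items, each a sum of packets or a number of $O(\log\nu)$ bits. Every record satisfies*
$$L^i_k=\sum_{j\in U}\ell_j(t_j),\qquad I^i_k\le\sum_{j\in U}t_jm_j, \tag{1}$$
*where $U\subseteq V$, the times $t_j$ and the counter $I^i_k$ do not depend on the observed values. With probability at least $1-\beta$ over the coins,*
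$$I^i_k\ge(1-\varepsilon)(k-7r)\,m(N_r(i))-1\qquad\text{for all } i,\ r\ge1,\ k\ge15r. \tag{2}$$
*If the masses are integers, the term $-1$ can be omitted.*

*Proof.* The message length follows by counting the forests.

By induction, the subtotal of $v$ in round $k$ contains exactly one packet from each descendant at depth $\delta\le k-2R$ below $v$, including $v$ itself. This is the descendant's packet of round $k-\delta$. Records are copies of subtotals, selected by their counters alone. This proves (1). Rounding lowers a counter by at most $n/\nu\le1$, and not at all for integer masses.

Consider the last forest. For $k\ge4\nu$, its root holds in round $k-\nu$ a packet of round at least $k-2\nu$ from every agent. Consequently,
$$I^i_k\ge(k-2\nu)\,m(V)-1\qquad\text{for all } i\text{ and }k\ge4\nu. \tag{3}$$

It suffices to prove (2) for $r\le n$. Fix $i$ and $r$, and put $b=m(N_r(i))$. Suppose first that $b<\varepsilon/(4\nu)$. If $kb\le1$, then (2) is trivial. If $kb>1$, then $k>4\nu/\varepsilon$, and (2) follows from (3).

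Otherwise, the protocol runs trials with $b\le s<2b$ and $2r\le R<4r$. By Lemma 2, they all fail with probability at most $\beta/\nu^2$. We take a union bound over $(i,r)$.

In a successful trial, some $c\in N_{3r}(i)$ captures mass at least $(1-\varepsilon)b$. By Lemma 1, the captured agents lie in its tree at depth at most $R$. If $k\ge15r$, then $k-3r\ge3R$. The subtotal of $c$ in round $k-3r$ therefore contains, from each captured agent, a packet of round at least $k-3r-R\ge k-7r$. Within $3r$ further rounds, agent $i$ holds a record whose counter is at least as large. ∎

## 4 Exact Posteriors for Common Models and Exponential Families

A single assignment of masses suffices when the agents differ only in how much data they receive. In this case $\Theta$ may be any measurable space, with a common prior $\mu_0$.

**Proposition 1.** *Let Assumption 1 hold, and let $X^j_t$ consist of $m_j\in\{0,\dots,\nu\}$ independent draws from a common distribution $P_{\theta^*}$. Run the protocol with $\varepsilon=1/2$ and $\beta=1/\nu$, taking $\ell_j(t)$ to be the log-likelihood function. Then*
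$$d\mu^i_k\propto\exp(L^i_k)\,d\mu_0$$
*is the exact posterior given $I^i_k$ independent draws. With probability at least $1-1/\nu$ over the coins, the following hold for all $i$ and $k$.*

*(a) $I^i_{15k}$ is at least four times the number of draws in the light cone of round $k$.*

*(b) In every decision problem, the Bayes risk of agent $i$ in round $15k$ is at most that of its oracle in round $k$.*

*Proof.* Exactness follows from (1). Taking $r=k$ in (2) gives $I^i_{15k}\ge4k\,m(N_k(i))$. The light cone contains at most $k\,m(N_k(i))$ draws. Finally, additional independent draws cannot increase a Bayes risk. ∎

Each message here carries $O(\log^3\nu)$ likelihood functions. For an exponential family $p_\theta(x)\propto\exp(\theta'u(x)-C(\theta))$, each function can be replaced by a sum of sufficient statistics $u(x)$. The record is then the increment of the parameters of a conjugate prior.

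The Gaussian filter of [5] is similar. Let $X^j_t\sim\mathcal N(\theta^*,1/\tau_j)$ with $\tau_j\le\nu$, and take $m_j=\tau_j$ and $\ell_j(t)=(t\tau_j,\ \tau_j\sum_{t'\le t}X^j_{t'})$. From a Gaussian prior, every agent obtains an exact Gaussian posterior whose precision is at least the right side of (2).

## 5 Belief Concentration Rates

With private models, different agents are informative about different comparisons. We therefore run one copy of the protocol for each pair of hypotheses. Throughout this section, $M\ge2$, $\varepsilon=1/2$ and $\beta=1/(\nu M^2)$.

We call the coins **good** if (2) holds in every copy. This has probability at least $1-1/\nu$. Errors and learning times in this section are conditional on the coins.

### 5.1 Background: from pairwise tests to beliefs

Let $L(a,b)=-L(b,a)$ be the evidence for $a$ against $b$, where $a,b\in\{1,\dots,M\}$. In the spirit of [16], we judge each hypothesis by its strongest opponent:
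$$\mu(a)\propto\omega(a):=\exp\Big(-\max_bL(b,a)\Big). \tag{4}$$
If all the $L(a,b)$ are log-likelihood ratios of one data set, this is the posterior under a uniform prior.

**Lemma 3.** *Suppose that $\mathbb E\,e^{L(a,a^*)/2}\le e^{1-I_a}$ for all $a\ne a^*$, with constants $I_a\ge0$. Then*
$$\mathbb E[1-\mu(a^*)]\le\sum_{a\ne a^*}e^{1-I_a}.$$
*Moreover, for $\sigma\in(0,1)$, with probability at least $1-\sigma$ we have $\mu(a)\le(eM/\sigma)^4e^{-2I_a}$ for all $a\ne a^*$.*

*Proof.* Antisymmetry gives $\omega(a)\le e^{L(a,a^*)}$. Put $Z=\sum_{a\ne a^*}e^{L(a,a^*)}$. If $Z\le1$, then $\omega(a^*)=1$. Hence
$$1-\mu(a^*)\le\min\{1,Z\}\le\sqrt Z\le\sum_{a\ne a^*}e^{L(a,a^*)/2},$$
which proves the first claim.

By Markov's inequality, with probability at least $1-\sigma$ we have $e^{L(a,a^*)}\le(eM/\sigma)^2e^{-2I_a}$ for all $a\neq a^*$. On this event $\omega(a^*)\ge(eM/\sigma)^{-2}$. The second claim follows from $\mu(a)\le\omega(a)/\omega(a^*)$. ∎

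### 5.2 A finite set of hypotheses

Let $|\Theta|=M$. As in [5], we bound the affinities from below. Here the bound affects only the message length, through $\nu$.

**Assumption 2.** $\rho(P^j_\theta,P^j_{\theta'})\ge e^{-\nu}$ for all $j,\theta,\theta'$.

In the copy for the pair $\{\theta,\theta'\}$, agent $j$ uses the mass $m_j=-\log\rho(P^j_\theta,P^j_{\theta'})$. Its statistic $\ell_j(t)$ is the log-likelihood ratio of $\theta$ against $\theta'$ on its first $t$ observations, clipped to $[-4t\nu,4t\nu]$ and rounded toward zero to a multiple of $1/\nu$. Exchanging $\theta$ and $\theta'$ changes only the sign. Each agent forms its belief from its records by (4). Write
$$b^i_r(\theta,\theta')=-\sum_{j\in N_r(i)}\log\rho(P^j_\theta,P^j_{\theta'}).$$

Our main result is the following.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Messages in round $k\ge1$ have $O(M^2\log^3(\nu M)\log(\nu k))$ bits. If the coins are good, every agent $i$ has the following properties.*

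*(a) For $r\ge1$, $k\ge15r$ and $\sigma\in(0,1)$, with probability at least $1-\sigma$,*
$$\mu^i_k(\theta)\le(5M/\sigma)^4\exp\big(-(k-7r)\,b^i_r(\theta,\theta^*)\big)\qquad\text{for all }\theta.$$

*(b) For $r\ge1$ and $k\ge15r$,*
$$e^i_k\le e^2M\,\big(4\bar e^{\,i}_r\big)^{(k-7r)/(4r)}.$$

*(c) For every $\sigma\le1/(16M)$,*
$$T^i(\sigma)\le19\,\bar T^i(\sigma).$$

*Proof.* All entries of subtotals are multiples of $1/\nu$ of magnitude $O(k\nu^2)$. This gives the message length.

Consider the copy for $\{\theta,\theta^*\}$. The square root of the exact likelihood ratio of $t$ observations of agent $j$ has expectation $e^{-tm_j}$. After clipping and rounding,
$$\mathbb E\,e^{\ell_j(t)/2}\le e^{1/(2\nu)}\big(e^{-tm_j}+e^{-2t\nu}\big)\le e^{1/\nu-tm_j},$$
where we used $m_j\le\nu$ and $e^{-\nu}\le1/(2\nu)$. By (1) and independence,
$$\mathbb E\,e^{L^i_k(\theta,\theta^*)/2}\le e^{1-I^i_k(\theta,\theta^*)}. \tag{5}$$
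By (2), $I^i_k(\theta,\theta^*)\ge\frac12(k-7r)b^i_r(\theta,\theta^*)-1$. Lemma 3 now gives (a), and also
$$e^i_k\le e^2M\max_{\theta\ne\theta'}\exp\big(-\tfrac12(k-7r)\,b^i_r(\theta,\theta')\big). \tag{6}$$

We next bound the error of the oracle. Let $p$ and $p'$ be the densities of the light cone of round $r$ under $\theta\ne\theta'$. The cone contains at most $r$ observations from each agent of $N_r(i)$, and no others. So $\int\sqrt{pp'}\ge e^{-rb^i_r(\theta,\theta')}$. Any belief $\mu$ based on the cone satisfies
$$\mathbb E_\theta[1-\mu(\theta)]+\mathbb E_{\theta'}[1-\mu(\theta')]\ge\int\min\{p,p'\}\ge\frac12\Big(\int\sqrt{pp'}\Big)^2,$$
where the last step is the Cauchy–Schwarz inequality. Therefore
$$\exp\big(-2r\,b^i_r(\theta,\theta')\big)\le4\bar e^{\,i}_r. \tag{7}$$
Substituting (7) into (6) proves (b).

For (c), take $r=\bar T^i(\sigma)$ and $k\ge19r$. Then $e^i_k\le64e^2M\sigma^3$. This is at most $\sigma$, because $\sigma^2\le1/(512M)$. ∎

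The protocol uses neither $\sigma$ nor $\bar T^i$. For any $\sigma\le1/8$, part (b) gives the ratio $O(1+\log M/\log(1/\sigma))$, again independent of the network. In Example 1, the learning time drops from at least $\sqrt n$ to $O(\log n)$.

A belief has $M$ entries, whereas these messages have about $M^2$. For small error levels, we can return to $M$ entries at a doubly logarithmic cost. We use Valiant's schedule for finding a maximum in parallel [18].

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $\sigma\le1/(16\nu M)$ be known. There is a protocol with messages of $O(M\log^3(\nu M)\log(\nu Mk))$ bits such that, for good coins, every agent satisfies*
$$T^i(\sigma)=O\big((1+\log_2\log_2M)\,\bar T^i(\sigma)\big).$$

*Proof.* The protocol proceeds in epochs $r=1,2,4,\dots$. In epoch $r$, put $k=23r$. Consider, as a virtual run, the first $k$ rounds of the protocol of Theorem 2. If an agent ends this run with a counter of at least $\tau=1+\log(\nu M/\sigma)$ for some pair, its *verdict* rejects the member disfavored by its record, with ties broken arbitrarily. By (5), the probability that any verdict rejects $\theta^*$ is at most $\nu Me^{1-\tau}=\sigma$.

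If $r\ge\bar T^i(\sigma)$, then (2) and (7) show that all counters of agent $i$ are at least $4\log(1/(4\sigma))-1\ge\tau$. So $i$ has a verdict on every pair.

The agents compute only some of the verdicts. Each starts the epoch with the list $\Theta$, and in every round intersects its list with those of its neighbors. Fix nested partitions of $\Theta$ into consecutive blocks. The blocks have size 1 at level 0 and size $2^{2^{l-1}}$ at level $l\ge1$, except that the last block may be shorter.

There is one stage of $2k$ rounds for each level $l=1,\dots,1+\lceil\log_2\log_2M\rceil$. An agent takes part in stage $l$ if, at its start, its list has at most one member in each block of level $l-1$. It then replays the virtual run, with the same coins and stored data, for each pair in its list that shares a block of level $l$. There are at most $2M$ such pairs.

An agent abandons a replay as soon as a neighbor's message for it is missing. A completed replay therefore reproduces the virtual record. If there is a verdict, the agent deletes the rejected hypothesis from its list.

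Suppose $r\ge\bar T^i(\sigma)$. We claim that at the start of stage $l$, all lists in $N_k(i)$ lie in one set that has at most one member per block of level $l-1$. This holds for $l=1$.

For the induction step, take two members of that set in one block of level $l$. If every agent of $N_k(i)$ lists both, then $i$ completes the replay and deletes one. Otherwise, a deletion reaches $i$ within $k$ rounds. After $k$ rounds, the list of $i$ thus has at most one member per block of level $l$. After $k$ more rounds, all lists in $N_k(i)$ are contained in that list. This proves the claim.

At the last level there is only one block. So $i$ ends the epoch with the list $\{\theta^*\}$, with probability at least $1-\sigma$. Let each belief be uniform on the list from the last completed epoch, or on $\Theta$ if there is no such nonempty list. Summing the epoch lengths gives the result. ∎

### 5.3 A compact set of hypotheses

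Now let $\Theta$ be compact, and let each map $\theta\mapsto P^j_\theta$ be continuous in Hellinger distance. The agents share a partition of $\Theta$ into measurable cells $\Theta_1,\dots,\Theta_M$, with representatives $\theta_a\in\Theta_a$. Agent $j$ can compute its own resolution
$$w_j=\max_a\sup_{\theta\in\Theta_a}h(P^j_\theta,P^j_{\theta_a}),$$
which can be made arbitrarily small by refining the partition. We use a robust test of the Le Cam–Birgé type, and include its short proof.

**Lemma 4.** *For densities $p,q$, let*
$$\psi=\log\frac{\sqrt p+2\sqrt q}{2\sqrt p+\sqrt q},$$
*with $\psi=0$ where both vanish. If a density $f$ satisfies $h(f,p)\le h(p,q)/12$, then $\int fe^\psi\le\exp(-h^2(p,q)/7)$.*

*Proof.* Write $h=h(p,q)$ and $g=e^\psi-1=(\sqrt q-\sqrt p)/(2\sqrt p+\sqrt q)$. Then $g\le1$ and $|\sqrt p\,g|\le|\sqrt q-\sqrt p|/2$. The inequality $(t-1)/(t+2)\le(t-1)/3$ for $t\ge0$ gives $\int pg\le-h^2/3$.

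Put $\Delta=\sqrt f-\sqrt p$, so that $f-p=\Delta^2+2\Delta\sqrt p$. By the Cauchy–Schwarz inequality,
$$\int(f-p)g\le2h^2(f,p)+2h(f,p)\,h\le\tfrac{13}{72}h^2.$$
Hence $\int fe^\psi\le1-\frac{11}{72}h^2\le e^{-h^2/7}$. ∎

For a pair of cells $\{a,b\}$, let $h_j=h(P^j_{\theta_a},P^j_{\theta_b})$. If $h_j\ge12w_j$, agent $j$ uses the mass $h_j^2/7$. Its statistic for $a$ against $b$ is $2\sum_{t'\le t}\psi(X^j_{t'})$, with $q=p^j_{\theta_a}$ and $p=p^j_{\theta_b}$, rounded as before. If $h_j<12w_j$, its mass and statistic are zero.

Formula (4) assigns probabilities to the cells, and each may be spread within its cell in any way. Define the local distance and resolution by
$$h^i_r(\theta,\theta')^2=\sum_{j\in N_r(i)}h^2(P^j_\theta,P^j_{\theta'}),\qquad (w^i_r)^2=\sum_{j\in N_r(i)}w_j^2 .$$

**Theorem 3.** *Let Assumption 1 hold and let the coins be good. Messages have the length stated in Theorem 2. Fix an agent $i$, integers $r\ge1$ and $k\ge15r$, a level $\sigma\in(0,1)$, and $\delta>0$ with $\delta\ge20w^i_r$. With probability at least $1-\sigma$,*
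$$\mu^i_k\big(\{\theta:h^i_r(\theta,\theta^*)\ge\delta\}\big)\le M(5M/\sigma)^4\exp\big(-(k-7r)\delta^2/16\big).$$

*Proof.* Let $\theta^*\in\Theta_{a^*}$. Lemma 4, (1) and independence give (5) for each pair $(a,a^*)$.

If $\Theta_a$ meets the set in the statement, the triangle inequality gives $h^i_r(\theta_a,\theta_{a^*})\ge\delta-2w^i_r\ge0.9\,\delta$. In the copy for this pair,
$$m(N_r(i))\ge\tfrac17\big(0.81\,\delta^2-144(w^i_r)^2\big)\ge\delta^2/16.$$
Apply (2) and Lemma 3, and sum over these cells. ∎

To compare with [5], let $r$ be the diameter $D$ and let $\delta=\alpha\sqrt n$. Then $\alpha$ is a radius in the averaged Hellinger metric used there. If all $w_j\le\alpha/20$, beliefs concentrate in the ball of radius $\alpha$ after
$$O\Big(D+\frac{\log(M/\sigma)}{n\alpha^2}\Big)$$
rounds. No spectral gap appears, and every smaller $r$ gives a further guarantee that starts earlier.

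## 6 Lower Bounds

We now allow arbitrary protocols, with unlimited memory and computation and with shared randomness. The agents may know $n$ and the model attached to every label. Of the graph, each initially knows only its own numbered links. Errors in this section are averaged over the coins. On directed graphs, messages and light cones follow the direction of the edges.

**Theorem 4.** *Fix $\sigma\in(0,1/4)$. For each statement below there are a constant $c>0$ and, for infinitely many $n$, models with two hypotheses such that it holds for every protocol with messages of at most $B\ge1$ bits.*

*(a) Fix $l\ge2$, on which $c$ may depend. If $B\le cn^{1/6}$, then some connected undirected graph has an agent with $\bar T^i(\sigma)\le2l+1$ and $e^i_{3l-1}\ge1/3$.*

*(b) If $k\ge1$ and $Bk^5\le cn^{1/3}$, then some strongly connected directed graph has an agent with $\bar T^i(\sigma)\le3$ and $e^i_k\ge1/3$.*

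With polylogarithmic messages, the constant in Theorem 2(c) therefore cannot be less than $3/2$. On directed graphs, the ratio is at least $n^{1/15-o(1)}$.

*Proof.* The idea is to hide each fresh source among many shared ones.

*The network.* Let $q$ be a large integer and put $K=q^3$. There are $q^2+K$ sources, $K$ relays, $K$ decoys and one sink $i$, all with fixed labels. The sources observe $\mathcal N(\pm\gamma,1)$, where $\Phi(-\gamma\sqrt K)=\sigma$. All other agents observe a constant.

Order the sources uniformly at random. The first $q^2$ form the *core*, and the rest are called $z_1,\dots,z_K$. Independently for each $a\le K$, let $U_a$ consist of $z_a$ and a uniform $(q-1)$-subset of the core.

For every source and every $a$, a path of length $l$ leaves that source. It ends at relay $a$ if the source is in $U_a$, and at decoy $a$ otherwise. Each relay is joined to the sink by a path of length $l$. Relays and decoys number their links in the order of the source labels. All other labels and link numbers are fixed in advance.

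For (a), the graph is undirected and connected, $n=O(lq^6)$, and we put $k=3l-1$.

For (b), take $l=1$ and direct all edges away from the sources and toward the sink. Add a directed path of $K$ agents. Its first agent hears from the sink and the decoys, and its last agent speaks to every source. This graph is strongly connected, and $n=O(q^3)$.

In both cases, the hypothesis makes $Bk^5/q$ as small as we wish by the choice of $c$. In particular, we may assume that $k\le K$ and $k\gamma^2\le1$. In round $2l+1$, the oracle of the sink has one observation from each $z_a$, so its error is at most $\sigma$.

*What the sink sees.* Fix all coins. Let $Y_a$ be the messages that relay $a$ sends toward the sink up to round $k-l$. The belief of the sink in round $k$ is a function of $Y=(Y_1,\dots,Y_K)$.

Moreover, $Y_a=f_a(U_a)$, where $f_a$ is a fixed function of the labels and the first $k$ observations of the sources in its argument. In (a), this holds because all other relays, all decoys and all sources outside $U_a$ are at distance at least $2l$ from relay $a$. In (b), it holds because nothing traverses the return path in time. The entropy of $Y_a$ is at most $(B+1)(k+1)\log 2\le4Bk$.

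*A relay says little about its fresh source.* We work under the hypothesis $+$. Let $\Xi$ consist of the core, the labels $z_1,\dots,z_K$, and the data of the core. Let $\xi$ be the data of $z_a$. Given $\Xi$, let $J$ be the joint law of $(\xi,Y_a)$, let $J'$ be the product of its marginals, and put $\Delta_a=\mathrm{TV}(J,J')$. We claim that
$$\mathbb E\Delta_a\le C\sqrt{Bk/q}. \tag{8}$$
Here and below, $C$ denotes constants depending at most on $\sigma$.

Condition on the set $\mathcal D$ formed by the core and $z_a$, together with its data, but not on which member is $z_a$. By exchangeability, $z_a$ is uniform on $\mathcal D$. Thus $(z_a,U_a)$ has the law of $(Z_1,\{Z_1,\dots,Z_q\})$, where $Z_1,\dots,Z_q$ are drawn from $\mathcal D$ without replacement. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Symmetry and subadditivity give
$$q\,\mathsf I(Z_1;Y_a)\le\sum_{t=1}^q\mathsf H(Z_t)-\mathsf H(Z_1,\dots,Z_q)+\mathsf H(Y_a)\le1+4Bk.$$
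In the last step we used $-\sum_{t<q}\log(1-t/(q^2+1))\le1$.

By Pinsker's inequality, the law of $Y_a$ given $z_a$ is, on average, within $C\sqrt{Bk/q}$ in total variation of the law of $f_a$ at a uniform $q$-subset of $\mathcal D$. The latter is within $q/(q^2+1)$ of the law $G$ of $f_a$ at a uniform $q$-subset of the core.

The law $G$ does not depend on $\xi$. Hence, by the triangle inequality and convexity, $\Delta_a$ is at most twice the average distance between $G$ and the law of $Y_a$ given $(\Xi,\xi)$. This proves (8).

*The two hypotheses are nearly indistinguishable.* Let $\Lambda(\xi)$ be the likelihood ratio of $-$ to $+$. It has the law of $\exp(-2k\gamma^2-2\gamma\sqrt k\,Z)$ with $Z$ standard normal. Since $k\gamma^2\le1$, we have $\mathbb E(\Lambda-1)^4\le Ck^2\gamma^4$.

Given $\Xi$, put $g(Y_a)=\mathbb E[\Lambda-1\mid Y_a]$. The $\chi^2$-divergence of the law of $Y_a$ under $-$ from its law under $+$ is
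$$\mathbb E g^2=\int g\,(\Lambda-1)\,d(J-J')\le\sqrt{2\Delta_a}\,\Big(\int g^2(\Lambda-1)^2\,d(J+J')\Big)^{1/2}\le Ck\gamma^2\sqrt{\Delta_a}.$$
The last step uses the Cauchy–Schwarz inequality and $\mathbb Eg^4\le\mathbb E(\Lambda-1)^4$.

Given $\Xi$, the $Y_a$ are independent under either hypothesis. The two laws of $\Xi$ are within $\gamma q\sqrt k$ in total variation. We use Pinsker's inequality, bound each Kullback–Leibler divergence by the $\chi^2$-divergence, and apply (8). Since $K\gamma^2$ is a constant, the two laws of $Y$ are at distance at most
$$\gamma q\sqrt k+\Big(CKk\gamma^2(Bk/q)^{1/4}\Big)^{1/2}\le C\,(Bk^5/q)^{1/8}\le\frac13$$
for small $c$.

The error of the sink, averaged over the two hypotheses and the random graph, is therefore at least $1/3$. This holds for every value of the coins. Averaging over the coins, some fixed graph has error at least $1/3$. ∎

## 7 Conclusions

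For a fixed finite set of hypotheses on an undirected network, short messages, private models and ignorance of the topology together cost only a constant factor in learning time. This holds for each agent separately, relative to everything that agent could possibly have known. The mixing-time transient is thus a feature of averaging rules and can be removed. On directed networks, a polynomial loss is unavoidable.

Several questions remain open. The best constant lies between $3/2$ and $19$, and we have not optimized the logarithmic factors in the message length. We do not know whether the factor $\log\log M$ in Proposition 2 can be removed. For private models on a continuum, Theorem 3 applies only above the resolution of the partition, so it does not give a comparison with the oracle at every accuracy. Finally, the method substitutes nearby data for an agent's own light cone, which relies on a common true parameter. Conflicting models would need a different benchmark.
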